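\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Rate}{\mathcal{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\load}{\mathrm{load}}

\title{A Short Proof of Instance Optimality\\
for Private Wasserstein Density Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
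Feldman, McMillan, Sivakumar and Talwar showed that a differentially private
algorithm can learn a distribution in Wasserstein distance nearly as well as a
competitor who already knows the density to within a factor of two. This holds
in the plane and on finite metric spaces. On the line it holds even against a
competitor who only has to decide between two distributions. We give a short
proof of all three results. A single algorithm on trees supplies every upper
bound. On the line, the lower bound comes from composing the distribution
function with an explicit map. On a finite metric space, it comes from one
application of Assouad's method, carried out in the original metric.
\end{abstract}

\section{Introduction}

Suppose that we receive $n$ sensitive samples from a distribution $P$ on a
metric space and must publish an estimate of $P$. The Wasserstein distance $\W$
charges the estimate for how far its mass has to travel to become $P$. The
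worst-case error of differentially private (DP) algorithms for this task is
well understood~\cite{BSV24,HVZ23}, but a concentrated distribution can be
learned much more accurately than the worst case suggests.

Feldman, McMillan, Sivakumar and Talwar~\cite{FMST24} proposed a benchmark that
depends on the instance. They surround $P$ with the neighborhood
\[
\Nb(P)=\{Q:\ P/2\le Q\le 2P\},
\]
where the inequalities are between measures; in their notation,
$D_\infty(P,Q)\le\ln 2$. A competitor may be designed with $P$ in hand, but it
is judged by its worst error over $\Nb(P)$. Their main result is that one
private algorithm, told nothing about $P$, matches every private competitor up
to logarithmic factors. Their proof analyzes two different algorithms and five
families of hard instances. The purpose of this paper is to give a simpler
proof, which uses none of the lemmas they prove.

\subsection{Our Results}

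The following statements correspond to Theorems 1.1--1.3 of~\cite{FMST24}. Each
asserts the existence of an $\eps$-DP algorithm whose output $\hat P$, on $n$
samples from any $P$, obeys the displayed bound with probability at least $3/4$.
We write $R_{\A',n}(Q)$ for the $3/4$-quantile of the error of an algorithm
$\A'$ on $n$ samples from $Q$, and $\A'(Q^n)$ for its output.

\begin{theorem}[The line; see Theorem~\ref{thm:line}]\label{thm:intro1}
Let $\eps,\gamma\in(0,1]$, $n\ge C\log^3(4/\gamma)/\eps$ and
$n'=\lfloor n/\log^3(4/\gamma)\rfloor$. For each $P$ on $[0,1]$ there is a
$Q\in\Nb(P)$ such that, for every $\eps$-DP algorithm $\A'$,
\[
\W(\hat P,P)\le O(\sqrt{\log n})\,\max\{R_{\A',n'}(P),R_{\A',n'}(Q)\}+\gamma .
\]
\end{theorem}

\begin{theorem}[The plane; see Corollary~\ref{cor:cube}]\label{thm:intro2}
Fix $c>0$, and let $\eps>0$ and $n\ge C_c(1+\eps^{-1}\log n)$. For each $P$ on
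$[0,1]^2$ and every $\eps$-DP algorithm $\A'$,
\[
\W(\hat P,P)\le O_c(\log^6 n)\sup_{Q\in\Nb(P)}\E\,\W(\A'(Q^n),Q)+n^{-c}.
\]
The algorithm runs in polynomial time.
\end{theorem}

\begin{theorem}[Finite metrics; see Theorem~\ref{thm:metric}]\label{thm:intro3}
Let $\X$ be a metric space with $N$ points, $\eps>0$ and
$n\ge C(1+\eps^{-1}\log N)$. For each $P$ on $\X$ and every $\eps$-DP algorithm
$\A'$,
\[
\W(\hat P,P)\le O(\log^5N\,\log n)\sup_{Q\in\Nb(P)}\E\,\W(\A'(Q^n),Q).
\]
The algorithm runs in polynomial time.
\end{theorem}

In the last two theorems the competitor receives all $n$ samples, where
\cite{FMST24} gives it $n/\mathrm{polylog}\,n$. In all three it may be
$(\eps,\delta)$-DP for any $\delta\le\eps$. The informal statements
in~\cite{FMST24} leave out the lower bounds on $n$ in
Theorems~\ref{thm:intro2} and~\ref{thm:intro3}, and the additive term in the
plane appears only in the surrounding discussion. Section~\ref{sec:provisos}
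shows that these provisos cannot be dropped. We have not tried to optimize the
powers of the logarithms.

\subsection{Techniques}

All of our bounds are expressed through one function,
\[
\varphi_n(p)=\min\Big\{p,\ \max\Big\{\sqrt{p/n},\ \frac1{\eps n}\Big\}\Big\}.
\]
Up to constants, this is the error of privately estimating a probability
$p\le1/2$ that is known in advance to within a factor of two. The rates
in~\cite{FMST24} have three terms, which reflect the three regimes of
$\varphi_n$. Keeping the regimes together removes most of the case analysis.

\paragraph{Upper bounds.}
On a tree, $\W$ is a weighted $\ell_1$ distance between vectors of subtree
masses. We estimate every subtree mass, set the small estimates to zero, and
output the nearest distribution. A subtree of mass $p$ then contributes about
$\varphi_n(p)$. A path is a tree, so this covers the line, and a random tree
embedding covers finite metrics. The embedding and the zeroing of small counts
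are both taken from~\cite{FMST24}. We do without their search for active nodes,
their top-down projection and their separate analysis of quantiles.

\paragraph{Lower bounds on finite metrics.}
Given Lipschitz functions with disjoint supports, we raise or lower the density
of $P$ on each support and apply Assouad's method. Each perturbation is
centered, so there is no need to sort cells by mass and pair them off. The
functions come from a clustering by exponential shifts~\cite{MPX13}.

This argument takes place in the given metric. In~\cite{FMST24} the lower bound
is proved for the tree metric and carried back by an appeal to the embedding.
That passage is delicate and is not spelled out there: the hard instances depend
on the random tree, whereas the embedding bounds the expected stretch of pairs
fixed in advance. We use the embedding only for the upper bound.

\paragraph{Lower bounds on the line.}
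If $P$ has distribution function $F$, we let $Q$ have distribution function
$F+g(F)$. Then $\W(P,Q)$ is exactly $\int g(F)$, and the difficulty of testing
$P$ against $Q$ is controlled by $g$ alone. One of our two choices of $g$ gives
essentially the tail perturbation of~\cite{FMST24}. The other is a smooth
version of their dyadic perturbation, and it reduces their sums over quantiles
to a single integral.

\section{Preliminaries}

Logarithms are natural unless marked, and $C$ denotes a sufficiently large
absolute constant that may change between occurrences. Finite spaces have at
least two points. We write $Pf=\int f\,dP$ and $\bar p=\min\{p,1-p\}$, and
$P_n$ is the empirical distribution of the sample.

The Wasserstein distance $\W(P,Q)$ on a metric space $(\X,d)$ is the infimum of
$\E\,d(X,Y)$ over couplings of $X\sim P$ and $Y\sim Q$. Cubes carry the
Euclidean metric. The definition gives $|Pf-Qf|\le\W(P,Q)$ for every
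$1$-Lipschitz $f$. On $\R$ we have $\W(P,Q)=\int|F_P-F_Q|$, where $F_P$ is the
distribution function of $P$.

We use three classical inequalities. Here
$\chi^2(Q\|P)=\int(dQ/dP-1)^2\,dP$ and $t>0$.
\begin{itemize}
\item Pinsker's inequality, together with $\mathrm{KL}\le\chi^2$, gives
$\TV(P^n,Q^n)\le\sqrt{n\chi^2(Q\|P)/2}$.
\item Bernstein's inequality gives
$|P_n(S)-P(S)|\le\sqrt{2P(S)t/n}+t/n$ for a fixed set $S$, except with
probability $2\ee^{-t}$.
\item The Dvoretzky--Kiefer--Wolfowitz (DKW) inequality~\cite{Mas90} gives
$\|F_{P_n}-F_P\|_\infty\le t$, except with probability $2\ee^{-2nt^2}$.
\end{itemize}

\subsection{Differential Privacy}

Two datasets in $\X^n$ are \emph{neighbors} if they differ in one entry.

\begin{definition}[\cite{DMNS06,DR14}]
An algorithm $\A$ is $(\eps,\delta)$-DP if
$\Pr[\A(\mathbf x)\in E]\le \ee^\eps\Pr[\A(\mathbf x')\in E]+\delta$ for all
neighbors $\mathbf x,\mathbf x'$ and events $E$. It is $\eps$-DP if this holds
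with $\delta=0$.
\end{definition}

We need the following facts; see~\cite{DR14}. Post-processing preserves
privacy, and privacy parameters add under adaptive composition. If a vector
changes by at most $\Delta$ in $\ell_1$ between neighbors, adding independent
Laplace noise of scale $\Delta/\eps$ to its coordinates is $\eps$-DP. If each of
finitely many scores $s(v)$ changes by at most $1$ between neighbors, selecting
$v$ with probability proportional to $\exp(-\eps s(v)/2)$ is
$\eps$-DP~\cite{MT07}.

\section{On the Instance-Optimal Benchmark}

\subsection{Local Rates}

Our lower bounds use only a weak consequence of privacy. Call an algorithm
\emph{$\eps$-stable} if its output laws on neighbors are within total variation
distance $\eps$. An $(\eps,\delta)$-DP algorithm is $(\eps+\delta)$-stable,
since for probabilities $a\le\ee^\eps b+\delta$ we have
$a-b\le(1-\ee^{-\eps})a+\delta$.

\begin{definition}
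The local rate at $P$ is
\[
\Rate_n(P)=\inf_{\A'\ \eps\text{-stable}}\ \sup_{Q\in\Nb(P)}\E\,\W(\A'(Q^n),Q).
\]
\end{definition}

A guarantee relative to $\Rate_n(P)$ holds against every $\eps$-DP competitor
that uses at most $n$ samples. The only testing bound we need is the following
standard one (compare~\cite{BD14,ASZ21}).

\begin{lemma}\label{lem:test}
If $\A'$ is $\eps$-stable, then the laws of $\A'(P^n)$ and $\A'(Q^n)$ are within
total variation distance
$\min\big\{\eps n\,\TV(P,Q),\ \sqrt{n\chi^2(Q\|P)/2}\big\}$.
\end{lemma}

\begin{proof}
Couple the two samples so that they differ in $n\TV(P,Q)$ entries on average.
Each changed entry moves the output law by at most $\eps$, which gives the first
bound. The second holds because the distance is at most $\TV(P^n,Q^n)$.
\end{proof}

For real $m>0$ and $p\ge0$, put
\[
\varphi_m(p)=\min\Big\{p,\ \max\Big\{\sqrt{p/m},\ \frac1{\eps m}\Big\}\Big\},
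\qquad \kappa_m=\frac{\max\{1,1/\eps\}}m .
\]
Comparing the three expressions shows that
\begin{equation}\label{eq:phi}
\varphi_m(p)=p\quad\text{if }p\le\kappa_m,\qquad
\varphi_m(p)=\max\{\sqrt{p/m},\kappa_m\}\quad\text{if }p>\kappa_m .
\end{equation}
The function $\varphi_m$ is nondecreasing, while $\varphi_m(p)/p$ is
nonincreasing and at most $1$. Hence $\varphi_m$ is subadditive and
$1$-Lipschitz. Changing the sample size has a bounded effect:
\begin{equation}\label{eq:scale}
\varphi_m\le\max\{1,m'/m\}\,\varphi_{m'} .
\end{equation}
Likewise, doubling $\eps$ at most halves $\varphi_m$. All of our lower bounds
therefore apply to $(\eps,\delta)$-DP competitors with $\delta\le\eps$, at the
cost of a factor of two.

\subsection{Two Necessary Provisos}\label{sec:provisos}

The neighborhood of a point mass $\delta_x$ contains nothing else, so a
competitor can have error zero there. Suppose that an $\eps$-DP algorithm has
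error at most $\eta$ with probability $3/4$ on every point mass. We apply the
usual packing argument~\cite{HT10} to $K$ points at pairwise distances greater
than $2\eta$. The $K$ success events are disjoint, and on any fixed dataset each
has probability at least $\frac34\ee^{-\eps n}$. Thus $\eps n\ge\log(3K/4)$.

Taking $\eta=0$ shows that a purely multiplicative guarantee on $N$ points
requires $\eps n\ge\log(3N/4)$, and that none is possible on $[0,1]^2$. An
additive term $n^{-c}$ on the square requires $\eps n\ge2c\log n-O(1)$.

\section{Additional Related Work}

\paragraph{Adaptive private estimation.}
The closest work is~\cite{FMST24}, which is the source of the benchmark, the
theorems, and the rates on the line and on hierarchically separated trees. We
know of no other proof of these theorems. More recently, He~\cite{He26} and Zare
Moayedi, Asadi, Yassaee and Aminian~\cite{ZAYA26} gave private synthetic data
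mechanisms whose Wasserstein error adapts to the intrinsic dimension of a
dataset. Their guarantees are stated through covering or packing growth, and
their benchmarks are minimax. Projecting noisy answers onto distributions by a
linear program is a familiar step~\cite{BCD07,HVZ23}.

\paragraph{Estimation without privacy.}
Bobkov and Ledoux~\cite{BL19} express $\E\,\W(P_n,P)$ on the line, up to
constants, as an integral of a function of $F_P$. Boedihardjo~\cite{Boe25}
determines it on general metric spaces, up to logarithms, as a maximum of
rescaled quantization errors. Our rates have these two shapes, although we use
neither result. Assouad's method with disjoint bumps is
classical~\cite{Tsy09}, as is the coordinatewise analysis of
thresholding~\cite{DJ94}.

\paragraph{Metric decompositions.}
Lemma~\ref{lem:bumps} adapts the exponential shifts of Miller, Peng and
Xu~\cite{MPX13}. Letting the mass of balls set the local scale is in the spirit
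of measured descent~\cite{KLMN05}, and random partitions are used to build
disjointly supported test functions in spectral graph theory~\cite{LOT14}. The
quantity $r(u)$ below is an averaged variant of the distance to a
measure~\cite{CCM11}.

\section{Distribution Estimation on Finite Metric Spaces}

Throughout this section $(\X,d)$ has $N$ points. We define an explicit rate
$\Lambda_n(P)$ and show that competitors cannot beat it by more than a
logarithmic factor. We then give an algorithm on trees and show that, on a
random tree, it attains this rate up to logarithmic factors.

\subsection{Preliminaries on Trees}

Let $T$ be a finite tree with edge lengths $w_e$ whose vertices include $\X$,
and let $d_T$ be its path metric. Deleting an edge $e$ splits the vertices into
two \emph{sides}. For any choice of one side $S_e$ of each edge, the Wasserstein
distance for $d_T$ is given by the classical formula (see~\cite{EM12})
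\begin{equation}\label{eq:tree}
\W_T(P,Q)=\sum_e w_e\,|P(S_e)-Q(S_e)| .
\end{equation}
Let $p_e\le1/2$ be the $P$-mass of the lighter side of $e$, and define
\[
\Phi^T_m(P)=\sum_e w_e\,\varphi_m(p_e).
\]

\begin{theorem}[Fakcharoenphol, Rao and Talwar~\cite{FRT04}]\label{thm:frt}
One can sample in polynomial time a tree $T$ with leaf set $\X$ such that, for
all $x,y\in\X$, we always have $d(x,y)\le d_T(x,y)$, and
$\E\,d_T(x,y)\le C\log N\cdot d(x,y)$.
\end{theorem}

After vertices of degree two are suppressed, this tree has at most $2N$
vertices. Its depth plays no role.

\subsection{The Target Rate}

Let $B(x,t)$ be the closed ball of radius $t$ about $x$. For $u\in(0,1]$, let
\[
\rho_u(x)=\min\{t\ge0:\ P(B(x,t))\ge u\}.
\]
Draw $X\sim P$, and then draw $Y_u$ from $P$ conditioned on $B(X,\rho_u(X))$.
In particular, $Y_1$ is an independent copy of $X$. Set
\[
r(u)=\E\,d(X,Y_u),\qquad \psi(u)=\frac{\varphi_n(u)}u,\qquad
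\Lambda_n(P)=\max_{u\in\U}\psi(u)\,r(u),
\]
where $\U=\{1,\frac12,\frac14,\dots,2^{-\lceil\log_2n\rceil}\}$.

\begin{theorem}\label{thm:lower}
For all $P$, $n$ and $\eps$, we have
$\Lambda_n(P)\le C\log N\cdot\Rate_n(P)$.
\end{theorem}

To interpret the rate, think of $P$ as divided into clusters of mass $u$. A
fraction $\psi(u)$ of each cluster's mass is uncertain, and misplacing it costs
a distance of about $r(u)$. Two lemmas make this precise. By the support of a
function $f\ge0$ we mean the set $\{f>0\}$.

\begin{lemma}\label{lem:assouad}
Let $f_1,\dots,f_k\ge0$ be $1$-Lipschitz functions whose supports $S_i$ are
disjoint and have masses $p_i=P(S_i)\in(0,1/2]$. Then
$\Rate_n(P)\ge\frac1{32}\sum_i\psi(p_i)\,Pf_i$.
\end{lemma}

\begin{proof}
Let $a_i=\psi(p_i)/4\le1/4$. For $\sigma\in\{\pm1\}^k$, define $Q_\sigma$ by
\[
\frac{dQ_\sigma}{dP}=1+\sum_i\sigma_ia_i(\one_{S_i}-p_i).
\]
This density has mean one. It lies in $[\frac12,\frac32]$ because the $S_i$ are
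disjoint, so $Q_\sigma\in\Nb(P)$. If $\sigma$ and $\sigma'$ differ only in
coordinate $i$, their densities differ by $\pm2a_i(\one_{S_i}-p_i)$. Hence
\begin{gather*}
\TV(Q_\sigma,Q_{\sigma'})\le2a_ip_i=\frac{\varphi_n(p_i)}2,\qquad
\chi^2(Q_\sigma\|Q_{\sigma'})\le8a_i^2p_i=\frac{\varphi_n(p_i)^2}{2p_i},\\
|Q_\sigma f_i-Q_{\sigma'}f_i|=2a_i(1-p_i)Pf_i\ge a_iPf_i .
\end{gather*}

Let $\A'$ be $\eps$-stable and write $\hat Q_\sigma=\A'(Q_\sigma^n)$. Either
$\varphi_n(p_i)\le1/(\eps n)$ or $\varphi_n(p_i)\le\sqrt{p_i/n}$. In both cases
Lemma~\ref{lem:test} shows that the laws of $\hat Q_\sigma$ and
$\hat Q_{\sigma'}$ have a common part of mass at least $1/2$. Integrating the
triangle inequality over that part gives
\[
\E|\hat Q_\sigma f_i-Q_\sigma f_i|+\E|\hat Q_{\sigma'}f_i-Q_{\sigma'}f_i|
\ge\tfrac12a_iPf_i .
\]
So for uniformly random $\sigma$ we have
$\E|\hat Q_\sigma f_i-Q_\sigma f_i|\ge\frac14a_iPf_i$. Every signed sum
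$\sum_i\pm f_i$ is $2$-Lipschitz, since at most two of its terms change between
any two points. Therefore
\[
\E\,\W(\hat Q_\sigma,Q_\sigma)\ge\frac12\sum_i\E|\hat Q_\sigma f_i-Q_\sigma f_i|
\ge\frac18\sum_ia_iPf_i .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:bumps}
Let $\rho:\X\to[0,\infty)$ be $1$-Lipschitz and let $L=\log(10N)$. There are
$1$-Lipschitz functions $f_y\ge0$, $y\in\X$, with disjoint supports, such that
$f_y$ is supported in $\{x:d(x,y)<\rho(y)\}$ and
$\sum_yPf_y\ge P\rho/(16L)$.
\end{lemma}

\begin{proof}
Let $Z_y$, $y\in\X$, be independent exponential variables of mean one. Place a
cone of random height at each $y$, and keep half of its excess over the other
cones:
\[
g_y(x)=\Big(\frac{Z_y\,\rho(y)}L-d(x,y)\Big)_+,\qquad
f_y=\frac12\Big(g_y-\max_{z\ne y}g_z\Big)_+ .
\]
The $f_y$ are $1$-Lipschitz and have disjoint supports. The event $G$ that all
$Z_y\le L$ has probability at least $9/10$, and on $G$ the supports lie in the
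required balls.

Fix $x$ with $\rho(x)>0$. Almost surely $g_x(x)>0$ and the positive values among
the $g_y(x)$ are distinct, so exactly one $y$ has $f_y(x)>0$. This $y$ has
$\rho(y)>0$. Now fix any $y$ with $\rho(y)>0$. Given the other variables, we
can write $f_y(x)=\frac{\rho(y)}{2L}(Z_y-t)_+$ for some $t\ge0$. By
memorylessness,
\[
\Pr\Big[f_y(x)\ge\frac{\rho(y)}{2L}\Big]=\ee^{-1}\Pr[f_y(x)>0].
\]
Sum these probabilities of disjoint events over $y$. With probability at least
$\ee^{-1}-\frac1{10}>\frac14$, the event $G$ holds and some $y$ has
$f_y(x)\ge\rho(y)/(2L)>0$. For that $y$ we have
$\rho(x)\le\rho(y)+d(x,y)\le2\rho(y)$. Thus
\[
\E\Big[\one_G\sum_yf_y(x)\Big]\ge\frac{\rho(x)}{16L},
\]
which also holds when $\rho(x)=0$. Average over $x\sim P$ and choose a suitable
outcome in $G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
First let $u\le1/2$. The function $\rho_u$ is $1$-Lipschitz, because
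$B(y,t)\subseteq B(x,t+d(x,y))$. The open ball of radius $\rho_u(y)$ about $y$
has mass less than $u$. Apply Lemma~\ref{lem:bumps} to $\rho_u$, discard the
functions whose supports have mass zero, and apply Lemma~\ref{lem:assouad}.
Since $\psi$ is nonincreasing,
\begin{equation}\label{eq:radius}
\psi(u)\,r(u)\le\psi(u)\,P\rho_u\le512L\,\Rate_n(P).
\end{equation}

For $u=1$, let $x_0$ minimize $\rho_{1/2}$ and put
$f=(d(\cdot,x_0)-\rho_{1/2}(x_0))_+$. The support of $f$ has mass at most $1/2$,
so Lemma~\ref{lem:assouad} gives $\psi(\frac12)Pf\le32\,\Rate_n(P)$. Moreover,
\[
r(1)\le2\,\E\,d(X,x_0)\le2P\rho_{1/2}+2Pf .
\]
Multiply by $\psi(1)\le\psi(\frac12)$ and use~\eqref{eq:radius} with $u=1/2$.
\end{proof}

\subsection{A Private Algorithm on Trees}

Let $T$ have $M$ vertices and let $\beta\in(0,1/2]$. Put
$\lambda=\log(M/\beta)$, $h=1+\lceil\log_2M\rceil$ and $m=n/(C_0\lambda^3)$,
where $C_0$ is a large absolute constant. On a sample from $\X^n$, the algorithm
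\textsf{TreeEstimate} proceeds as follows.

\begin{enumerate}
\item \textbf{Root.} Let $\load(v)$ be the largest number of samples in one
component of $T-v$. Choose a root $v$ with probability proportional to
$\exp(-\eps\,\load(v)/4)$. Let $S_e$ be the side of $e$ that avoids the root.

\item \textbf{Count.} Number the vertices in depth-first preorder from the root,
so that each $S_e$ is an interval of $\{1,\dots,2^{h-1}\}$. Add independent
Laplace noise of scale $4h/(\eps n)$ to the empirical mass of each dyadic
interval. Partition $S_e$ into at most $2h$ dyadic intervals, and let $y_e$ be
the sum of their noisy masses.

\item \textbf{Threshold.} Set $z_e=y_e$ if $y_e>2\kappa_m$, and $z_e=0$
otherwise.

\item \textbf{Project.} Output a distribution $\hat P$ on $\X$ that minimizes
$\sum_ew_e|\hat P(S_e)-z_e|$.
\end{enumerate}

Step 2 is the binary tree mechanism~\cite{DNPR10,CSS11}. Step 4 is a linear
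program, so the running time is polynomial in $M$ and $n$.

\begin{theorem}\label{thm:tree}
\textsf{TreeEstimate} is $\eps$-DP. If $n\ge C(\log(1/\beta)+\lambda/\eps)$,
then for every $P$, with probability at least $1-\beta$,
\[
\W_T(\hat P,P)\le42\,\Phi^T_m(P).
\]
\end{theorem}

\begin{proof}
Changing one sample changes each load by at most $1$. For a fixed root, it
changes the vector of dyadic masses by at most $2h/n$ in $\ell_1$. So Steps 1
and 2 are each $\eps/2$-DP, and the rest is post-processing.

For accuracy, each of the following fails with probability at most $\beta/4$.
\begin{enumerate}
\item[(a)] \emph{The root has load at most $3n/4$.} A vertex that minimizes the
total number of hops to the samples has load at most $n/2$. The failure
probability is therefore at most $M\ee^{-\eps n/16}$.

\item[(b)] \emph{Every side $S$ has $|P_n(S)-P(S)|\le1/8$.} In a depth-first
order fixed in advance, every side is an interval or the complement of one.
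Apply DKW with $t=1/16$.

\item[(c)] \emph{Every side $S$ has
$|P_n(S)-P(S)|\le C(\sqrt{P(S)\lambda/n}+\lambda/n)$.} Apply Bernstein's
inequality to each of the fewer than $2M$ sides.

\item[(d)] \emph{Every edge has $|y_e-P_n(S_e)|\le C\lambda^3/(\eps n)$.} There
are fewer than $4M$ noise variables. Each exceeds
$\frac{4h}{\eps n}\log(16M/\beta)$ in absolute value with probability
$\beta/(16M)$.
\end{enumerate}

Assume all four, and write $s_e=P(S_e)$. By (a) and (b) we have $s_e\le7/8$, and
hence $s_e\le7p_e$. By (c) and (d), if $C_0$ is large enough,
\[
|y_e-s_e|\le\max\{\sqrt{s_e/m},\ \kappa_m\}.
\]
Now use~\eqref{eq:phi}. If $s_e\le\kappa_m$, then $y_e\le2\kappa_m$, so $z_e=0$
and $|z_e-s_e|=\varphi_m(s_e)$. If $s_e>\kappa_m$, then
$|z_e-s_e|\le|y_e-s_e|+2\kappa_m\le3\varphi_m(s_e)$. In both cases
$|z_e-s_e|\le3\varphi_m(7p_e)\le21\varphi_m(p_e)$. Since $P$ is a candidate in
Step 4, formula~\eqref{eq:tree} gives
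\[
\W_T(\hat P,P)\le\sum_ew_e|\hat P(S_e)-z_e|+\sum_ew_e|z_e-s_e|
\le2\sum_ew_e|z_e-s_e|\le42\,\Phi_m^T(P).\qedhere
\]
\end{proof}

\subsection{From Trees to General Metrics}

\begin{theorem}\label{thm:metric}
Let $\eps>0$ and $n\ge C(1+\eps^{-1}\log N)$. Draw $T$ from
Theorem~\ref{thm:frt}, independently of the sample, and run
\textsf{TreeEstimate} with $\beta=1/8$. This is $\eps$-DP and takes polynomial
time. For every $P$, with probability at least $3/4$,
\[
\W(\hat P,P)\le C\log^4N\,\log n\cdot\Lambda_n(P),
\quad\text{and hence}\quad
\W(\hat P,P)\le C\log^5N\,\log n\cdot\Rate_n(P).
\]
\end{theorem}

The proof compares the error on the tree with the tree distances of the pairs
$(X,Y_u)$. These pairs are defined from $d$ and $P$ alone, so the embedding
theorem applies to them.

\begin{lemma}\label{lem:pairs}
For every tree $T$ whose vertices include $\X$,
\[
\Phi_n^T(P)\le8\sum_{u\in\U}\psi(u)\,\E\,d_T(X,Y_u).
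\]
\end{lemma}

\begin{proof}
Fix an edge $e$, and let $u$ be the least element of $\U$ with $u\ge2p_e$.
Either $u\le1/n$, in which case $\psi(u)=1$, or $p_e\le u<4p_e$. In both cases
$\varphi_n(p_e)\le4p_e\psi(u)$.

The point $X$ lies on the lighter side of $e$ with probability $p_e$. Given $X$,
the point $Y_u$ lies on that side with probability at most $p_e/u\le1/2$. So $e$
separates $X$ from $Y_u$ with probability at least $p_e/2$, and
\[
\varphi_n(p_e)\le8\sum_{u\in\U}\psi(u)\Pr[e\text{ separates }X\text{ from }Y_u].
\]
Multiply by $w_e$ and sum over the edges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:metric}]
Privacy and the running time follow from those of \textsf{TreeEstimate}. By
Lemma~\ref{lem:pairs} and Theorem~\ref{thm:frt},
\[
\E_T\,\Phi_n^T(P)\le C\log N\sum_{u\in\U}\psi(u)r(u)
\le C\log N\,\log n\cdot\Lambda_n(P).
\]
By Markov's inequality, $\Phi_n^T(P)$ is at most eight times this bound with
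probability at least $7/8$. For each $T$, Theorem~\ref{thm:tree}
and~\eqref{eq:scale} give, with probability at least $7/8$,
\[
\W(\hat P,P)\le\W_T(\hat P,P)\le42\,\Phi_m^T(P)\le C\log^3N\cdot\Phi_n^T(P).
\]
This proves the first inequality. The second follows from
Theorem~\ref{thm:lower}.
\end{proof}

\begin{corollary}\label{cor:cube}
Let $\gamma\in(0,1/2]$, $\ell=D\log(D/\gamma)$ and $n\ge C(1+\ell/\eps)$. There
is an $\eps$-DP algorithm, running in time polynomial in $n$ and
$(D/\gamma)^D$, such that for every $P$ on $[0,1]^D$, with probability at least
$3/4$,
\[
\W(\hat P,P)\le C\ell^5\log n\cdot(\Rate_n(P)+\gamma).
\]
\end{corollary}

\begin{proof}
Partition the cube into $N=\lceil\sqrt D/\gamma\rceil^D$ equal subcubes, so that
$\log N\le2\ell$. Let $\pi$ send each point to the center of its subcube, which
moves it by at most $\gamma/2$. Apply Theorem~\ref{thm:metric} to the rounded
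sample. It suffices to show that the local rate on the grid of centers satisfies
$\Rate_n(\pi P)\le\Rate_n(P)+\gamma$.

Given an $\eps$-stable $\A'$ on the cube, define a competitor on the grid as
follows. Replace each sample by an independent draw from $P$ conditioned on its
subcube, leaving it unchanged if that subcube has mass zero. Then run $\A'$ and
round the output. This competitor is $\eps$-stable, as one sees by using the
same draws for the entries that two neighbors share. If the input is drawn from
$Q'\in\Nb(\pi P)$, then $\A'$ receives samples from the distribution $Q$ with
$dQ/dP=(dQ'/d(\pi P))\circ\pi$. We have $Q\in\Nb(P)$ and $\pi Q=Q'$, and
rounding both $Q$ and its estimate adds at most $\gamma$ to the error.
\end{proof}

Theorem~\ref{thm:intro2} is the case $D=2$ and $\gamma=n^{-c-1}$.

\begin{remark}[Hierarchically separated trees and total variation]
The explicit rates of~\cite{FMST24} also follow, up to logarithmic factors.
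Suppose that $d=d_T$, that $\X$ is the set of leaves, all at one depth, and that
edges on the same level have equal length. On one level, apply
Lemma~\ref{lem:assouad} to the functions $w_e\one_{S_e}$ for the subtrees $S_e$
with mass in $(0,1/2]$. At most one subtree is heavier, and by subadditivity its
term in $\Phi^T_n(P)$ is at most the sum of the others on its level. So each
level contributes at most $64\,\Rate_n(P)$ to $\Phi_n^T(P)$, and
Theorem~\ref{thm:tree} gives the corresponding upper bound. A star gives the
rate $\sum_x\varphi_n(\min\{P(x),1-P(x)\})$ for learning in total variation.
\end{remark}

\section{Distribution Estimation on the Real Line}

On the line, two distributions suffice for the lower bound. We use the quantile
risk
\[
R_{\A',n}(P)=\inf\{t:\ \Pr[\W(\A'(P^n),P)\le t]\ge3/4\}.
\]
Let $F=F_P$ and $\bar F=\min\{F,1-F\}$. The analogue of $\Phi^T_m$ is
\[
\Phi_m(P)=\int_\R\varphi_m(\bar F(t))\,dt .
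\]

\subsection{Lower Bound}

We have $\Phi_n(P)\le I_1+I_2$, where
\[
I_1=\int_\R\min\Big\{\bar F,\ \frac1{\eps n}\Big\},\qquad
I_2=\int_\R\min\Big\{\bar F,\ \sqrt{\bar F/n}\Big\}.
\]

\begin{theorem}\label{thm:linelower}
Let $P$ be a distribution on $\R$ with finite mean, $n\ge1$ and $\eps>0$. There
is a $Q\in\Nb(P)$ such that every $\eps$-stable $\A'$ satisfies
\[
\max\{R_{\A',n}(P),R_{\A',n}(Q)\}
\ge\frac16\max\Big\{I_1,\ \frac{I_2}{\sqrt{1+\log n}}\Big\}
\ge\frac{\Phi_n(P)}{12\sqrt{1+\log n}} .
\]
\end{theorem}

The two integrals contain the three terms of the rate in~\cite{FMST24}. When
$\eps n\ge2$, the middle part of $I_1$ is $1/(\eps n)$ times the distance between
the quantiles of orders $1/(\eps n)$ and $1-1/(\eps n)$. The rest of $I_1$ is
the cost of moving the two tails to those quantiles. Also
$\E\,\W(P_n,P)\le2I_2$, because
$\E|F_{P_n}-F|\le\min\{2\bar F,\sqrt{\bar F/n}\}$ pointwise. The theorem does
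not require $P$ to have a density.

\begin{proof}
Let $g$ be either of the following functions on $[0,1]$:
\[
g_1(u)=\frac13\min\Big\{\bar u,\ \frac1{\eps n}\Big\},\qquad
g_2(u)=\frac{\min\{\bar u,\sqrt{\bar u/n}\}}{3\sqrt{1+\log n}} .
\]
Both are $\frac13$-Lipschitz and vanish at $0$ and $1$. Let $\mu$ be uniform on
$(0,1)$, and let $\nu\in\Nb(\mu)$ have density $1+g'$. The quantile map
$q(u)=\inf\{t:F(t)\ge u\}$ sends $\mu$ to $P$, so it sends $\nu$ to some
$Q\in\Nb(P)$. Since $q(u)\le t$ exactly when $u\le F(t)$,
\[
F_Q=F+g(F),\qquad\W(P,Q)=\int_\R g(F(t))\,dt .
\]

For $g_1$ we have $\TV(\mu,\nu)=\frac12\int|g_1'|=\max g_1\le1/(3\eps n)$. For
$g_2$ we have
\[
\chi^2(\nu\|\mu)=\int_0^1(g_2')^2
\le\frac2{9(1+\log n)}\Big(\frac1n+\int_{1/n}^1\frac{du}{4nu}\Big)\le\frac2{9n}.
\]
Applying $q$ to each sample and then running $\A'$ is $\eps$-stable. In either
case, Lemma~\ref{lem:test} therefore shows that the laws of $\A'(P^n)$ and
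$\A'(Q^n)$ are within total variation distance $1/3$.

Suppose that both risks were less than $\W(P,Q)/2$. Then the output would be at
distance less than $\W(P,Q)/2$ from $P$ with probability at least $3/4$ under
$P$, and at most $1/4$ under $Q$. This is a contradiction, so the larger risk is
at least $\frac12\int g(F)$. Choose whichever $g$ makes this integral larger.
\end{proof}

\subsection{Upper Bound}

\begin{theorem}\label{thm:line}
Let $\eps,\gamma\in(0,1]$, $\beta\in(0,1/4]$, $\ell=\log(1/(\beta\gamma))$ and
$n\ge C\ell/\eps$. There is an $\eps$-DP algorithm with the following property.
For every $P$ on $[0,1]$ and every integer $1\le n'\le n$ there is a
$Q\in\Nb(P)$ such that, with probability at least $1-\beta$, every
$\eps$-stable $\A'$ satisfies
\[
\W(\hat P,P)\le C\max\Big\{1,\frac{\ell^3n'}n\Big\}\sqrt{1+\log n'}\;
\max\{R_{\A',n'}(P),R_{\A',n'}(Q)\}+\gamma .
\]
\end{theorem}

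\begin{proof}
Let $K=\lceil43/\gamma\rceil$, and let $T$ be the path on $\{0,1/K,\dots,1\}$
with edges of length $1/K$. Round each sample up to a vertex and run
\textsf{TreeEstimate}. Here $\lambda\le C\ell$, so $m\ge n/(C\ell^3)$. The
rounded distribution $P^\circ$ satisfies
$\int|F_{P^\circ}-F|=\W(P^\circ,P)\le1/K$. Because $\varphi_m$ is $1$-Lipschitz,
\[
\Phi_m^T(P^\circ)=\Phi_m(P^\circ)\le\Phi_m(P)+1/K .
\]
By Theorem~\ref{thm:tree} and~\eqref{eq:scale}, with probability at least
$1-\beta$,
\[
\W(\hat P,P)\le42\,\Phi_m(P)+\frac{43}K
\le42\max\{1,n'/m\}\,\Phi_{n'}(P)+\gamma .
\]
Now apply Theorem~\ref{thm:linelower} with $n'$ samples.
\end{proof}

Theorem~\ref{thm:intro1} is the case $\beta=1/4$ and
$n'=\lfloor n/\ell^3\rfloor$.

\end{document}
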